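# A Note on Node Aggregation: Approximating a Network Can Require Doubly Exponentially Many Nodes

Claude

*Autonomous unpublished manuscript*

In [16], Shapiro joins Zipkin's node aggregation [17] to Benders decomposition for capacitated plant location. He bounds the error by $\varepsilon$ times total demand, and suggests similar schemes for models with general embedded networks and with several commodities. This note asks how small an embedded network can be made when one replacement must serve for all trial solutions of the master problem.

We show that there are undirected networks with $k$ terminals for which every accurate undirected replacement has at least $2^{2^{ck}}$ nodes, where $c>0$ is a constant and $k$ is large. For a single product, this holds when the permitted error is of order $1/\sqrt{k}$. For multi-commodity flows, it holds at a small fixed relative error. The replacement may be any undirected network, whether or not it is obtained by merging nodes.

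We begin with the single product model. Let $G$ be an undirected network with real edge capacities $U_e\ge0$ and a set $T$ of $k$ terminals. Terminal $t$ has demand $d_t$ and a potential plant of capacity $2d_t$, and unmet demand costs one per unit. Write $y_t=1$ if the plant is open and $y_t=-1$ if it is closed. The Benders subproblem is

$$
\begin{aligned}
Q_G(y)=\min\ &\sum_{t\in T}s_t\\
\text{s.t. }&\operatorname{out}_\varphi(t)=z_t+s_t-d_t &&\text{for } t\in T\\
&\operatorname{out}_\varphi(v)=0 &&\text{for } v\notin T\\
&|\varphi_e|\le U_e,\quad 0\le z_t\le(1+y_t)d_t,\quad 0\le s_t\le d_t,
\end{aligned}\tag{1}
$$

where $\operatorname{out}_\varphi$ is the net outflow under the flow $\varphi$.

Define the *cost* of a labeling of the nodes by $\pm1$ as the total capacity of the edges with unequal labels. Let $f_G(y)$ be the least cost of a labeling that equals $y$ on $T$. The max-flow min-cut theorem gives

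$$Q_G(y)=\sum_{t:\,y_t=-1}d_t-f_{G^+}(y),\tag{2}$$

where $G^+$ is obtained by moving each terminal to a new node, joined to the old one by an edge of capacity $d_t$. We take $d_t$ to be the total capacity incident with $t$ in $G$, so that $f_{G^+}=f_G$. The single product requirement on a replacement $H$ with the same terminals is

$$|f_H(y)-f_G(y)|\le\varepsilon\sum_{t\in T}d_t\qquad\text{for all } y.\tag{3}$$

Any $H$ that preserves the minimum cuts within relative error $\varepsilon$, a *cut sparsifier*, satisfies (3). By (2), so does $H^+$ whenever $H$ preserves the values of (1) within $\varepsilon$ times total demand, and $H^+$ has at most twice as many nodes as $H$.

In the multi-commodity model, the master problem prescribes a shipment between each pair of terminals. Let $\mathcal D(G)$ be the set of shipment vectors that can be routed simultaneously in $G$. Here the requirement is that $H$ be a *flow sparsifier*:

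$$\mathcal D(G)\subseteq\mathcal D(H)\subseteq(1+\varepsilon)\mathcal D(G).\tag{4}$$

Hagerup et al. [8] show that merging nodes achieves (3) with no error and at most $2^{2^k}$ nodes. For exact replacements, a lower bound of $2^{\Omega(k)}$ is given in [10, 12], and a doubly exponential one, restricted to merging, in [9]. Andoni, Gupta and Krauthgamer [1] ask how large $H$ must be under (4). They obtain polynomial size when no two non-terminals are adjacent. Krauthgamer and Mosenzon [11] show that no bounded size suffices in (4) when $\varepsilon=0$, and their construction gives $\Omega(k/\mathrm{poly}(\varepsilon))$ otherwise (see [3]). The lower bounds for approximate replacements in [3, 4, 5] are restricted to merging.

Counting cannot give a doubly exponential bound, because $f_G$ is a table of only $2^k$ numbers. We will instead force every accurate $H$ to carry a nearly invariant distribution on a very large expander. The plan is analogous to the certification of large dimension by short tests in quantum information [13]. Our auxiliary networks keep separate bits for each of exponentially many scenarios, an idea related to Potechin's amortized branching programs [14]. They attach terminals to opposite faces of a cube, as in [15].

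We use two published theorems.

The first is due to Gabber and Galil [7]. Let $X=\mathbb Z_m^2$, and let $\pi_0,\dots,\pi_4$ send $(a,b)$ to $(a,b)$, $(a,a+b)$, $(a,a+b+1)$, $(a+b,b)$ and $(a+b+1,b)$. Then

$$\Big|\bigcup_u\pi_uA\Big|\ge\Big(1+\frac{2-\sqrt3}{8}\Big)|A|\qquad\text{whenever } |A|\le|X|/2.\tag{5}$$

The second is the existence of probabilistically checkable proofs of proximity [2, 6]. There is a constant $q$ for which the following holds. To every Boolean circuit there correspond auxiliary bits and a list of constraints, both polynomial in number in the size of the circuit. Each constraint involves at most $q$ input or auxiliary bits. An accepted input has an extension that satisfies every constraint. If an input has an extension that violates fewer than half of the constraints, then it is within relative Hamming distance $1/100$ of an accepted input.

Throughout, the constants in $O(\cdot)$ are absolute, and $\omega$ is uniform on $X$ in probabilities and expectations.

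**Lemma 1:** There are constants $\delta>0$ and $C$ with the following property. For $n\ge2$ and $X=\mathbb Z_{2^n}^2$, there is a family of at most $n^C$ functions $x_i:X\to\{\pm1\}$ such that $|X'|>|X|/2$ whenever:

(a) $X'$ and $X''$ are finite sets with nonnegative weights $w$, each of total at most $1+\delta$. For $u=0,\dots,4$, $\gamma_u$ is a measure on $X'\times X''$ of mass at least $1-\delta$ whose marginals are at most $w$.

(b) There are functions $\xi_i:X'\to\{\pm1\}$ such that, for all $i$ and $j$, the sums $\sum w\,\xi_i$ and $\sum w\,\xi_i\xi_j$ are within $\delta$ of $\mathbb E\,x_i$ and $\mathbb E\,x_ix_j$.

(c) There are functions $\zeta_j:X''\to\{\pm1\}$ such that $\gamma_u\{\xi_i\ne\zeta_j\}\le\delta$ whenever $x_i=x_j\circ\pi_u$.

**Proof:** We identify signs with bits, and $X$ with $\{0,1\}^{2n}$. By the Gilbert–Varshamov bound, there is a systematic linear code $\operatorname{Enc}$ on $X$ of length $O(n)$ and relative distance at least $1/4$. A circuit of size polynomial in $n$ accepts exactly the strings

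$$(\operatorname{Enc}(\pi_0\omega),\dots,\operatorname{Enc}(\pi_4\omega)),\qquad\omega\in X.$$

Take the constraints for this circuit, and fix a satisfying extension for every $\omega$. The family consists of the bits of the extended string, together with the indicators $z_{g,\alpha}$. Here $g$ is a constraint, $\alpha$ is an assignment satisfying $g$, and $z_{g,\alpha}=1$ if the bits of $g$ equal $\alpha$.

For a constraint $g$, consider

$$\Big(1-\sum_\alpha z_{g,\alpha}\Big)^2+\sum_\alpha\ \sum_{\text{bits } t\text{ of } g}z_{g,\alpha}\,\mathbf 1[x_t\ne\alpha_t].$$

This is a quadratic polynomial of bounded size. It vanishes on $X$. On an arbitrary assignment to the family it is nonnegative, and it is at least one if $g$ is violated. By (a) and (b), the points $\omega'\in X'$ at which $\xi(\omega')$ violates $g$ therefore have weight $O(\delta)$.

By Markov's inequality, fewer than half of the constraints are violated outside a set of weight $O(\delta)$. At each such point there is a $v'(\omega')\in X$ for which block $u$ of $\xi(\omega')$ is within relative distance $1/20$ of $\operatorname{Enc}(\pi_uv'(\omega'))$, for every $u$. Define $v'$ arbitrarily elsewhere. Let $v''(\omega'')$ be a point of $X$ whose codeword is nearest to block $0$ of $\zeta(\omega'')$.

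Block $u$ of $x(\omega)$ equals block $0$ of $x(\pi_u\omega)$. Hence, by (c), block $u$ of $\xi(\omega')$ and block $0$ of $\zeta(\omega'')$ are within distance $1/20$ outside a set of $\gamma_u$-mass $O(\delta)$. Since $1/20+1/20<1/8$, we have $v''(\omega'')=\pi_uv'(\omega')$ outside a set of mass $O(\delta)$.

Let $\mu'$ and $\mu''$ be the images of $w$ under $v'$ and $v''$. It follows that $\|\pi_u\mu'-\mu''\|_1=O(\delta)$ for every $u$. As $\pi_0$ is the identity, $\|\pi_u\mu'-\mu'\|_1=O(\delta)$.

If $|X'|\le|X|/2$, then (5) applies to every level set $\{\mu'>t\}$ with $t\ge0$. Integrating over $t$ gives

$$\sum_u\|\pi_u\mu'-\mu'\|_1\ge(1-\delta)\frac{2-\sqrt3}{8},$$

a contradiction when $\delta$ is small. ||

The significance of Lemma 1 is that $n^{O(1)}$ statistics, each known to constant accuracy, force about $4^n$ points. We will let $O(\log n)$ terminals select any one of these statistics.

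By Hoeffding's inequality and greedy selection, there are at least $e^{p/8}/2$ vectors $\sigma^i\in\{\pm1\}^p$ with

$$|\langle\sigma^i,\sigma^j\rangle|\le p/2\qquad\text{for } i\ne j.\tag{6}$$

For large $p$, we can therefore choose $n=2^{\Omega(p)}$ and give a distinct vector to each function of Lemma 1 and to its negative.

Both of our networks have three groups of terminals $T_1,T_2,T_3$. Both have four nodes $\omega_1,\dots,\omega_4$ for every $\omega\in X$, with edges $\omega_1\omega_2$ and $\omega_3\omega_4$ of capacity $1/|X|$. The first set of edges separates $T_1$ from the other terminals, and the second does the same for $T_3$. Each of these two cuts has capacity one.

Suppose that the corresponding minimum cuts in $H$ have capacity at most $1+\eta$. Let $V_1\supseteq T_1$ and $V_3\supseteq T_3$ be their node sets. We may take them disjoint, since replacing them by $V_1\setminus V_3$ and $V_3\setminus V_1$ does not increase the sum of the capacities.

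Merge the parallel edges of $H$. Subdivide each edge leaving $V_1$ by a new node, and call the set of these nodes $X'$. Then do the same for $V_3$, obtaining $X''$. Give each new node a weight $w$ equal to the capacity of its edge.

We call this the *splitting* of $H$. It divides the edges into a left, a middle and a right piece, which meet only at $X'$ and $X''$. Each new node has exactly one edge, of capacity $w$, in each of its two pieces. If $H$ had $N$ nodes, then $|X'|\le N^2$. Thus the conclusion of Lemma 1 implies

$$N\ge2^{n-1}=2^{2^{\Omega(p)}}.\tag{7}$$

For a single product, the selection is made by the following device.

**Lemma 2:** Let a sign $x_i$ be given for each vector $\sigma^i$ in a nonempty family satisfying (6). There is a network, called a *reader*, with an output node $o$ and control terminals $r^\pm$ for $r=1,\dots,p$. Each control is incident with capacity $32/\sqrt p$. If the controls $r^\pm$ have labels $\pm\sigma^i_r$, then the least cost with $o$ labeled $-x_i$ exceeds the least cost with $o$ labeled $x_i$ by at least one. If all controls have the same label, this holds with that label in place of $x_i$.

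**Proof:** Let $I$ be the index set, and put

$$a^i=(4x_i,\ \sigma^i/\sqrt p),\qquad \kappa_0=\sqrt p/16,\qquad \kappa_1=\dots=\kappa_p=1.$$

Let $\tau=(\tau_0,\dots,\tau_p)$ be uniform on $[-1,1]^{p+1}$. Given $\tau$, let $b\in\{\pm1\}^I$ have independent coordinates with means $\tanh\langle a^i,\tau\rangle$, and write $P_\tau$ for its law. Define

$$e_i(b)=\mathbb E\big[\tanh'\langle a^i,\tau\rangle\;P_\tau(b_{-i})\big],$$

where $b_{-i}$ is $b$ with coordinate $i$ omitted.

The nodes are the vectors $b$, the controls, the output $0^+=o$, and one more node $0^-$. For $r=0,\dots,p$, join $r^\pm$ to $b$ with capacity $\kappa_r\Pr(b\mid\tau_r=\pm1)$. Join two vectors that differ only in coordinate $i$ with capacity $\tfrac34\sqrt p\;e_i(b)$. Integration in $\tau_r$ gives

$$\Pr(b\mid\tau_r=1)-\Pr(b\mid\tau_r=-1)=\sum_{j\in I}b_j\,a^j_r\,e_j(b).\tag{8}$$

Fix $i$ and let $v=(-\kappa_0x_i,\sigma^i)$. Send the signed amount $v_r$ from $r^+$ to $r^-$, saturating the edges at both nodes. By (8), flow is conserved if each edge in direction $j$ carries $\langle a^j,v\rangle e_j(b)$ from its $+1$ end to its $-1$ end. This is feasible, because $\langle a^i,v\rangle=\tfrac34\sqrt p$, and $|\langle a^j,v\rangle|\le\tfrac34\sqrt p$ for $j\ne i$ by (6).

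Consequently, every labeling with $r^\pm$ labeled $\pm\sigma^i_r$ and $0^\pm$ labeled $\mp x_i$ costs at least $p+\kappa_0$. Relabeling $0^-$ saves at most $\kappa_0$. The least cost with $o$ labeled $-x_i$ is therefore at least $p$.

Now label $0^\pm$ by $\pm x_i$, and label each vector $b$ by $b_i$. Put $h=\mathbb E\tanh'\langle a^i,\tau\rangle$. The edges at $r^\pm$ together cost $\kappa_r(1-|a^i_r|h)$, and the edges in direction $i$ cost $\tfrac34\sqrt p\,h$. The total is $p+\kappa_0-8\kappa_0h$.

Integration in $\tau_0$ gives $4h=\mathbb E\tanh(4+Y)$, where $Y=\sum_{r\ge1}\sigma^i_r\tau_r/\sqrt p$ is symmetric with variance $1/3$. Since $\Pr(Y<-2)\le1/24$, we have $4h\ge\frac{23}{24}\tanh2-\frac1{24}>\frac34$. The total is thus at most $p-\kappa_0/2$. Multiplying all capacities by $32/\sqrt p$ proves the first assertion.

It follows that every node set containing $o$ and no control has boundary capacity at least one. Otherwise, relabeling that set $-x_i$ would contradict the first assertion. This proves the second. ||

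**Theorem 1:** There are constants $c,\varepsilon_0>0$ and $k_0$ with the following property. For $k\ge k_0$ and $0<\varepsilon\le\varepsilon_0$, there is an undirected network $G$ with $k$ terminals such that every undirected $H$ satisfying (3) has at least

$$2^{2^{c\,\min(k,\;1/\varepsilon^2)}}$$

nodes.

**Proof:** A *switch* between nodes $v$ and $v'$ consists of two stars. Each center is joined to $v$, to $v'$ and to two control terminals of its own, by edges of capacity $1/2$. If each star has one control of each sign, the least cost is $1+\mathbf 1[v,v'\text{ have unequal labels}]$, and we call the switch open. If one star has two $+1$ controls and the other has two $-1$ controls, the least cost is one regardless of $v$ and $v'$, and we call the switch closed.

To the nodes $\omega_1,\dots,\omega_4$ and their edges, add the following, with capacities divided by $|X|$.

- For each $\omega$, two readers for the signs $x_i(\omega)$, where $i$ runs over the functions of Lemma 1 and their negatives. One has output $\omega_1$ and controls $T_1$. The other has output $\omega_4$ and controls $T_3$.
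- For each $\omega$ and $u$, a switch between $\omega_2$ and $(\pi_u\omega)_3$. The switches with the same $u$ share four controls, and these twenty terminals form $T_2$.

There are $4p+20$ terminals, and $\sum d_t=128\sqrt p+10$. Choose $p$ to be a small constant multiple of $\min(k,1/\varepsilon^2)$, so that $\eta=\varepsilon\sum d_t$ is as small a constant as we need. Any remaining terminals are isolated in $G$. They join $T_2$ with fixed labels.

Write $\bar\imath$ for the index of $-x_i$. Add two indices $+$ and $-$ for the constant functions, which are selected by giving all reader controls the same label. Let $f(i,u,j)$ denote the minimum cut when $T_1$ selects $i$, $T_3$ selects $j$, and exactly the switches of type $u$ are open.

The open switches form disjoint chains from reader to reader. By Lemma 2, there are numbers $\alpha_i$ with

$$f_G(i,u,j)=\alpha_i+\alpha_j+5+\Pr[x_i(\omega)\ne x_j(\pi_u\omega)].$$

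Taking a mixed difference and using (3), we obtain

$$f_H(i,u,\bar\jmath)+f_H(\bar\imath,u,j)-f_H(i,u,j)-f_H(\bar\imath,u,\bar\jmath)=2\,\mathbb E[x_i(\omega)x_j(\pi_u\omega)]\pm4\eta.\tag{9}$$

Now split $H$. For labelings $\xi$ of $X'$ and $\zeta$ of $X''$, let $L_i(\xi)$, $M_u(\xi,\zeta)$ and $R_j(\zeta)$ be the least costs in the three pieces. Let $\rho$ denote the weight of the set on which two labelings differ. All three functions are 1-Lipschitz for $\rho$. So is $N_j(\xi)=\min_\zeta[M_0(\xi,\zeta)+R_j(\zeta)]$.

Let $\xi_i$ minimize $L_i+N_i$. For every $\xi$,

$$f_H(i,0,\bar\imath)\le L_i(\xi)+\rho(\xi,\xi_{\bar\imath})+N_{\bar\imath}(\xi_{\bar\imath}),$$

$$f_H(\bar\imath,0,i)\le L_{\bar\imath}(\xi_{\bar\imath})+\rho(\xi_{\bar\imath},\xi_i)+N_i(\xi_i).$$

Adding these and using (9) with $j=i$ and $u=0$ yields

$$2-4\eta\le L_i(\xi)-L_i(\xi_i)+\rho(\xi,\xi_{\bar\imath})+\rho(\xi_i,\xi_{\bar\imath}).$$

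The choice $\xi=\xi_i$ shows that $\rho(\xi_i,\xi_{\bar\imath})\ge1-2\eta$. Hence $\rho(\xi_{\bar\imath},-\xi_i)\le3\eta$. The three distances among any three labelings sum to at most $2+2\eta$, so that

$$L_i(\xi)\ge L_i(\xi_i)+\rho(\xi,\xi_i)-6\eta\qquad\text{for all }\xi.\tag{10}$$

Interchanging the roles of $L$ and $N$ gives (10) for $N_i$. The mirror argument gives labelings $\zeta_j$ of $X''$ with $\rho(\zeta_{\bar\jmath},-\zeta_j)\le3\eta$, for which (10) holds with $R_j$.

Write $\mathbf 1$ for the labeling that is identically $+1$. Since $L_+(\mathbf 1)=0$, (10) gives $\rho(\xi_+,\mathbf 1)\le6\eta$. Likewise $\rho(\zeta_+,\mathbf 1)\le6\eta$.

By (10) for $L$ and $N$, and the Lipschitz property,

$$f_H(i,0,j)=L_i(\xi_i)+N_j(\xi_j)+\rho(\xi_i,\xi_j)+O(\eta).$$

Substitution in (9) shows that $\sum w\,\xi_i\xi_j=\mathbb E\,x_ix_j+O(\eta)$. The case $j=+$ gives the means. Thus (b) of Lemma 1 holds with error $O(\eta)$.

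In the same way, $f_H(i,u,j)=L_i(\xi_i)+M_u(\xi_i,\zeta_j)+R_j(\zeta_j)+O(\eta)$. Fix $u$ and write $M=M_u$. Then (9) becomes

$$M(\xi_i,-\zeta_j)+M(-\xi_i,\zeta_j)-M(\xi_i,\zeta_j)-M(-\xi_i,-\zeta_j)=2\,\mathbb E[x_i(\omega)x_j(\pi_u\omega)]+O(\eta).\tag{11}$$

Put $K=M(\mathbf 1,\mathbf 1)$. Reversing all labels on one side changes $M$ by at most $1+\eta$. Hence (11) with $i=j=+$ implies that, up to $O(\eta)$,

$$M(-\mathbf 1,-\mathbf 1)=K,\qquad M(\mathbf 1,-\mathbf 1)=M(-\mathbf 1,\mathbf 1)=K+1.$$

Every pair $(\xi,\zeta)$ is within distance $1+\eta$ of $(\mathbf 1,\mathbf 1)$ or of $(-\mathbf 1,-\mathbf 1)$. Therefore

$$M(\xi,\zeta)\le K+1+O(\eta).\tag{12}$$

In the middle piece, merge the terminals labeled $+1$ into a node $s$, and those labeled $-1$ into a node $t$. Let $\varphi^+$ be a maximum flow from $\{s\}\cup X'$ to $\{t\}\cup X''$. Its value is $K+1+O(\eta)$.

Under any labeling, the net outflow from the $+1$ nodes is at most the cost. Apply this to optimal labelings for $(-\mathbf 1,-\mathbf 1)$ and $(\mathbf 1,\mathbf 1)$. We find that at least $1-O(\eta)$ leaves $X'$, and at least $1-O(\eta)$ enters $X''$. The net flow at each of these nodes is at most its weight. So, up to a total error of $O(\eta)$, the net outflow of $\varphi^+$ is $K$ at $s$, $-K$ at $t$, $w$ on $X'$ and $-w$ on $X''$. A maximum flow $\varphi^-$ for $(-\mathbf 1,\mathbf 1)$ has the same description, with the signs on $X'$ and $X''$ reversed.

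Put $\varphi=(\varphi^++\varphi^-)/2$ and $\psi=(\varphi^+-\varphi^-)/2$. Then $|\varphi_e|+|\psi_e|\le U_e$ on every edge. A path decomposition of $\psi$ contains paths from $X'$ to $X''$ of total value $1-O(\eta)$. Let $\gamma_u$ record their endpoints, so that (a) holds with error $O(\eta)$.

Any labeling that separates $s$ from $t$ cuts at least $K-O(\eta)$ of the flow $\varphi$. It also cuts every path of $\psi$ whose ends have unequal labels. Hence

$$M(\xi,\zeta)\ge K+\gamma_u\{\xi\ne\zeta\}-O(\eta).\tag{13}$$

If $x_i=x_j\circ\pi_u$, then (11) and (12) give $M(\xi_i,\zeta_j)+M(-\xi_i,-\zeta_j)\le2K+O(\eta)$. By (13), $\gamma_u\{\xi_i\ne\zeta_j\}=O(\eta)$, which is (c). For small enough $\eta$, Lemma 1 applies, and (7) completes the proof. ||

Theorem 1 and the upper bound of [8] determine the worst-case size as $2^{2^{\Theta(k)}}$ for all $\varepsilon\le1/\sqrt k$. In that range, accepting an error can change only the constant in the top exponent.

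The restriction on $\varepsilon$ arises because the readers use capacity of order $\sqrt p$ to produce a signal of size one. With several commodities, a bounded amount of control flow is enough, as we now show.

Fix a large integer $\ell$ and put $\theta=6\ell/p$. Let $A_i\subset\{1,\dots,2p\}$ contain $r$ when $\sigma^i_r=1$, and $r+p$ when $\sigma^i_r=-1$. Then $|A_i|=p$, and $|A_m\setminus A_i|\ge p/4$ for $m\ne i$ by (6).

There are four control terminals $s_r,s'_r,t_r,t'_r$ for each $r\le2p$. *Pattern* $i$ consists of the following shipments, each of size $\theta$:

- for $r\in A_i$, from $s_r$ to $t_r$ and from $s'_r$ to $t'_r$ (these are called *active*);
- for $r\notin A_i$, from $s_r$ to $s'_r$ and from $t_r$ to $t'_r$.

Given a set $F$ of indices, we construct a *gate* between two nodes $v$ and $v'$. We call it closed under the patterns in $F$ and open under the others.

For each $m\in F$, take bits $(m,r)$ for $r\in A_m$, and bits $(m,0,g)$ for $g=1,\dots,\ell$. Let $\tau$ be uniform on $[1/4,3/4]^{2p+1}$. Given $\tau$, the bits are independent, and a bit with second index $r$ equals one with probability $\tau_r$. Write $P_\tau$ for the law of the bit vector $b$, and put $\mu=\mathbb E P_\tau$. Let $\nu_r^-$ and $\nu_r^+$ be the laws of $b$ given $\tau_r=1/4$ and given $\tau_r=3/4$.

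For a bit $\beta$, put $e_\beta(b)=\frac12\mathbb E P_\tau(b_{-\beta})$. Then

$$\tfrac23\mu(b)\le e_\beta(b)\le2\mu(b),\qquad\sum_be_\beta(b)=1,\qquad\nu_r^+(b)-\nu_r^-(b)=\sum_\beta(2b_\beta-1)e_\beta(b),\tag{14}$$

where the last sum is over the bits with second index $r$.

The gate has a node for each vector $b$. Join $b$ to $s_r$ and to $s'_r$ with capacity $\theta\nu_r^-(b)$, and to $t_r$ and to $t'_r$ with capacity $\theta\nu_r^+(b)$. Join it to $v$ with capacity $\nu_0^-(b)$ and to $v'$ with capacity $\nu_0^+(b)$. We call these last two kinds *port edges*.

For each $m\in F$ and $g\le\ell$, group together the vectors that agree outside the bits $(m,r)$, $r\in A_m$, and $(m,0,g)$. Give each group a new node, its *hub*. Join $b$ to this hub by an *$m$-edge* of capacity

$$\frac{2\theta}{\ell}\sum_{r\in A_m}e_{(m,r)}(b).$$

By (14), the $m$-edges have total capacity $2\theta p=12\ell$ for each $m$.

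The multi-commodity network $G$ has four *main* terminals $a_\pm\in T_1$ and $c_\pm\in T_3$, and a separate set of controls in each of $T_1,T_2,T_3$. To the nodes $\omega_1,\dots,\omega_4$ and their edges, add the following gates, with capacities divided by $|X|$.

- For each $\omega$ and sign $\alpha$, a gate from $a_\alpha$ to $\omega_1$, controlled by $T_1$. It is open under pattern $i$ exactly when $x_i(\omega)=\alpha$.
- For each $\omega$ and $u$, a gate from $\omega_2$ to $(\pi_u\omega)_3$, controlled by $T_2$. It is open only under pattern $u$. (Any five of the vectors (6) serve for these patterns.)
- For each $\omega$ and sign $\beta$, a gate from $\omega_4$ to $c_\beta$, controlled by $T_3$. It is open under pattern $j$ exactly when $x_j(\omega)=\beta$.

The *control shipments* of scenario $(i,u,j)$ are patterns $i$, $u$ and $j$ on the three groups, multiplied by $2$, $5$ and $2$. They total $O(\ell)$, and each control terminal is incident with capacity exactly equal to its one shipment. In every scenario, $6|X|$ gates are closed. A *main shipment* goes from some $a_\alpha$ to some $c_\beta$.

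**Lemma 3:** Fix a scenario $(i,u,j)$.

(i) Its control shipments can be routed in $G$ together with $\Pr[x_i(\omega)=\alpha,\ x_j(\pi_u\omega)=\beta]$ from $a_\alpha$ to $c_\beta$, for all $\alpha$ and $\beta$.

(ii) Suppose some main shipments can be routed in $G$ together with the control shipments, the latter reduced by a total of at most $\eta\le1$. Then the main shipments with $\alpha\ne\beta$ total at most

$$\Pr[x_i(\omega)\ne x_j(\pi_u\omega)]+\eta+28/\sqrt\ell.$$

The same statement holds with $=$ in place of $\ne$ in both places.

**Proof:** Consider one gate, before scaling, under a pattern $i$. The inactive shipments pass through single nodes $b$. By (14), we can carry $\nu_r^-$ to $\nu_r^+$ by moving $e_\beta(b)$ from $b_\beta=0$ to $b_\beta=1$, for each bit $\beta$ with second index $r$.

For a bit $(m,r)$, divide this movement equally among the $\ell$ hubs available. The control shipments then fit, and for $m\ne i$ they leave spare capacity

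$$\frac{2\theta}{\ell}\sum_{r\in A_m\setminus A_i}e_{(m,r)}(b)\ \ge\ \frac{2\theta}{\ell}\cdot\frac p4\cdot\frac23\,\mu(b)=2\mu(b)$$

on each $m$-edge at $b$. If $i\notin F$, this is enough to move each bit $(m,0,g)$ through its own hub, which carries one unit from $v$ to $v'$.

The open gates of $G$ form, for each $\omega$, a chain

$$a_{x_i(\omega)},\ \omega_1,\ \omega_2,\ (\pi_u\omega)_3,\ (\pi_u\omega)_4,\ c_{x_j(\pi_u\omega)}.$$

Sending $1/|X|$ along each chain proves (i).

For (ii), route the shipments on simple paths. The edges at control terminals have total capacity at most $2\eta$ beyond what the first and last edges of control paths use. Hence the paths that pass through a control terminal total at most $\eta$. Delete them, so that the control shortfall is at most $2\eta$.

In a closed gate whose current pattern is $m$, call the $m$-edges *critical*. In all of $G$, the critical edges have capacity $72\ell$, and the port edges of closed gates have capacity $12$.

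Consider an active shipment with index $r$, in a group whose pattern is $m$. Give it the following potential. In the closed gates of that group, the potential is the bit $(m,r)$ at the nodes $b$, and at a hub it is the plain average over the hub's neighbors. At all other nodes it is $1/2$. Apart from the first and last edges of a path, the potential changes only on critical edges and on port edges of closed gates, and there by $1/2$.

If all edges at control terminals were saturated, the paths in closed gates would start at mean potential $1/4$ and end at mean potential $3/4$. The potential gained by all active paths would then total $6\cdot12\ell/2=36\ell$. The shortfall reduces this by at most $2\eta$. The active paths therefore use at least $72\ell-4\eta-12$ of the critical capacity, which leaves at most $16$ for main paths.

Now give each closed gate a second potential. It is $\sum_gb_{(m,0,g)}$ at the nodes $b$, the plain average at hubs, $\ell/4$ at $v$ and $3\ell/4$ at $v'$. A path that crosses the gate changes this potential by $\ell/2$. Changes occur only on critical edges, by $1/2$, and on port edges.

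A binomial variable with $\ell$ trials has mean absolute deviation at most $\sqrt\ell/2$. So the port edges of all closed gates contribute at most $6\sqrt\ell$. The main flow that crosses a closed gate is thus at most

$$\frac{8+6\sqrt\ell}{\ell/2}\le\frac{28}{\sqrt\ell}.$$

Every other main path is a concatenation of an odd number of chains. If $\alpha\ne\beta$, one of these chains has unequal signs at its ends. If $\alpha=\beta$, one has equal signs. Each chain contains an edge of capacity $1/|X|$, and (ii) follows. ||

**Theorem 2:** There are constants $c,\varepsilon_1>0$ and $k_1$ with the following property. For every $k\ge k_1$, there is an undirected network $G$ with $k$ terminals such that every undirected $H$ satisfying (4) with $\varepsilon\le\varepsilon_1$ has at least $2^{2^{ck}}$ nodes.

**Proof:** The network just constructed has $24p+4$ terminals. Take $p=\lfloor(k-4)/24\rfloor$ and add isolated terminals to $T_2$. By (4), at most $1+\varepsilon$ can be sent in $H$ from $T_1$ to the other terminals, and likewise from $T_3$. We can therefore split $H$ with $\eta=\varepsilon$.

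By (4), the shipments of Lemma 3(i) can be routed in $H$. The main paths total one, and each of them meets both $X'$ and $X''$. After deleting paths of total value at most $2\varepsilon$, every main path meets each of these sets exactly once, and no control path meets either. The routing then separates into three routings, one in each piece.

From scenario $(i,0,i)$, keep the left and right routings. Let $P_i^\alpha(\omega')\,w(\omega')$ be the flow from $a_\alpha$ to $\omega'$, and let $S_i^\beta(\omega'')\,w(\omega'')$ be the flow from $\omega''$ to $c_\beta$. Each of $P_i^++P_i^-$ and $S_i^++S_i^-$ is at most one, and has weighted sum at least $1-2\varepsilon$. For each $u$, keep the middle routing from one scenario with pattern $u$, and let $\gamma_u$ record the ends of its main paths. Then (a) of Lemma 1 holds with error $O(\varepsilon)$.

For any $(i,u,j)$, combine left routing $i$, middle routing $u$ and right routing $j$. Keep their control paths, and send

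$$P_i^\alpha(\omega')\,\gamma_u(\omega',\omega'')\,S_j^\beta(\omega'')$$

from $a_\alpha$ through $\omega'$ and $\omega''$ to $c_\beta$. No piece carries more than it did before, so this routing is feasible in $H$. Its main shipments total $1-O(\varepsilon)$.

After division by $1+\varepsilon$, the same shipments can be routed in $G$, with control shortfall $O(\ell\varepsilon)$. Put

$$\xi_i=P_i^+-P_i^-,\qquad\zeta_j=S_j^+-S_j^-,\qquad\lambda=\ell\varepsilon+1/\sqrt\ell.$$

For small $\lambda$, the two bounds of Lemma 3(ii) give

$$\int\xi_i\zeta_j\,d\gamma_u=\mathbb E[x_i(\omega)x_j(\pi_u\omega)]+O(\lambda).\tag{15}$$

We also have $\sum w\,\xi_i=\mathbb E\,x_i+O(\varepsilon)$, from the main shipments of scenario $(i,0,i)$.

For numbers in $[-1,1]$, the quantity $1-\xi\zeta$ is at least each of $1-|\xi|$, $1-|\zeta|$ and $|\xi-\zeta|$. Apply this to (15) with $j=i$ and $u=0$. It shows that rounding $\xi_i$ and $\zeta_i$ to signs changes them by $O(\lambda)$ in weighted mean. It also shows that they agree outside a set of $\gamma_0$-mass $O(\lambda)$.

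For the rounded functions, (15) with $u=0$ now gives (b), and (15) with $x_i=x_j\circ\pi_u$ gives (c), both with error $O(\lambda)$. Choose the constant $\ell$ large, and then $\varepsilon_1$ small. Lemma 1 applies, and (7) completes the proof. ||

These theorems show that Benders cuts can be exponentially more compact than any fixed aggregated network. One cut for each $y$ describes (1) exactly, which makes $2^k$ cuts in all.

For $\mathcal D(G)$, a discretization like that of [1] applies. Scale each of the $J\le k^2$ connected terminal pairs so that its largest individual shipment is one. The facets other than the nonnegativity constraints then have the form $\langle a,d\rangle\le1$ with $a\in[0,1]^J$. Keep the bounds $d\le1$, and keep one facet from each cell of a grid of mesh $\varepsilon/J$ that contains any. This describes $\mathcal D(G)$ within a factor $1+\varepsilon$ by $2^{O(k^2\log(k/\varepsilon))}$ inequalities.

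Neither theorem applies to a method that chooses a new aggregation at each iteration, as [16] permits. They show that for general embedded networks this freedom cannot be given up cheaply. We have not determined the size needed for a single product at a fixed $\varepsilon$, and Theorem 2 is a lower bound only. The constants $c$ and $\varepsilon_1$ are small, since they inherit the constants of the proofs of proximity.
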